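# Approximation Rates of Shallow Exponential Networks: Connected Spectra, Inverse Theorems and Coefficient Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the approximation exponent of an individual function by shallow networks with the real exponential activation, in every dimension and without restrictions on the weights. The main result is an inverse theorem. Away from the boundary, and up to a negligible error, a sum of $n$ real exponentials is a trigonometric polynomial whose frequencies form a *connected* set of $n^{1+o(1)}$ lattice points containing the origin. We prove a matching direct theorem, and show that an $\ell^1$ bound $M$ on the coefficients confines the set to a cube of side about $\log M$.

This gives an explicit Fourier criterion that is necessary and sufficient for each approximation exponent. The criterion also holds for Gaussian networks of fixed bandwidth, and for softmax and trigonometric networks with bounded inner weights. On spectral Barron spaces we obtain the sharp exponents of the trade-off between width and coefficient size.

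**Keywords:** Shallow neural networks; Exponential sums; Inverse theorems; Approximation classes; Barron spaces

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded nonempty open set. After a dilation we may assume $\overline\Omega\subset\Pi=(-\pi,\pi)^d$. For $2\le M\le\infty$, the shallow networks with activation $e^t$, width at most $n$ and coefficient bound $M$ form the class
$$
\Sigma_{n,M}=\Big\{\sum_{j\le n}a_je^{w_j\cdot x}:\ w_j\in\mathbb R^d,\ a_j\in\mathbb C,\ \sum_j|a_j|\sup_{x\in\Omega}e^{w_j\cdot x}\le M\Big\}.
$$
We study the errors
$$
E_{n,M}(f)=\inf_{g\in\Sigma_{n,M}}\|f-g\|_{L^2(\Omega)},\qquad E_n(f)=E_{n,\infty}(f).
$$
A standard class of targets, going back to Barron [2], is the space $\mathscr B^s(\Omega)$ with norm
$$
\|f\|_{\mathscr B^s(\Omega)}=\inf_{f_e|_\Omega=f}\int_{\mathbb R^d}(1+|\xi|)^s|\mathcal Ff_e(\xi)|\,d\xi ,
$$
where $f_e\in L^1(\mathbb R^d)$ and $\mathcal F$ is the Fourier transform.

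For imaginary exponents, Siegel and Xu [17] proved the following rate. Lu and Huang [13] take it up in their study of exponential activations, insufficient smoothness and $\ell^1$-bounded coefficients.

**Theorem A.** For $f\in\mathscr B^s(\Omega)$ there is $g=\sum_{j\le n}a_je^{i\theta_j\cdot x}$ with $\theta_j\in\mathbb R^d$ and $\sum|a_j|\lesssim\|f\|_{\mathscr B^s(\Omega)}$ such that
$$
\|f-g\|_{L^2(\Omega)}\lesssim n^{-\frac12-\frac sd}\|f\|_{\mathscr B^s(\Omega)} .
$$

Real exponentials can oscillate only through cancellation. In one variable, Borwein and Erdélyi [4] found the limit of this effect.

**Theorem B.** If $g(t)=a_0+\sum_{j=1}^na_je^{w_jt}$ with real $a_j,w_j$, then for $a<t<b$,
$$
|g'(t)|\le\frac{2n-1}{\min(t-a,b-t)}\max_{[a,b]}|g| .
$$

In several variables, Theorem B applied on lines shows that a frequency of size $N$ requires width $\gtrsim N$. The kernel $g(x+y)$ has rank at most $n$, so $J$ separated frequencies require width $\gtrsim J$. Both bounds can fall short by a power, as Example 1 will show.

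Optimal worst-case Sobolev rates are known for smooth activations [12, 14]. Converse theorems for Gaussian networks are known under a separation condition on the centers [15], and limitations of analytic activations under coefficient constraints are studied in [1]. These results leave two questions open. The first is the approximation class problem discussed in [7], for this activation.

**Question 1.** Which functions satisfy $E_n(f)\le n^{-\alpha+o(1)}$?

**Question 2.** For a given function, how does the error depend jointly on $n$ and $M$?

We answer both for functions localized inside $\Omega$, up to factors $n^{\eta}$ with $\eta$ arbitrarily small. Real exponential networks turn out to be equivalent to Fourier approximation with a connected set of frequencies.

Call a subset of $\mathbb Z^d$ *connected* if it is connected in the nearest-neighbor graph. Write
$$
e_z(x)=e^{iz\cdot x}\quad(z\in\mathbb C^d),\qquad \hat f(k)=(2\pi)^{-d/2}\int_\Pi f\,e_{-k}\,dx\quad(k\in\mathbb Z^d).
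$$
For a finite set $X\subset\mathbb C^d$, let $V=\operatorname{span}\{e_\zeta:\zeta\in X\}$. The *roots* of $X$ are the lattice points $\lfloor\operatorname{Re}\zeta\rfloor$, $\zeta\in X$, with integer parts taken coordinatewise. Our main result is the following.

**Theorem 1.** Let $\phi\in C_c^\infty(\Omega)$ and $\eta,A>0$. There is a constant $C$ such that, for every set $X\subset\mathbb C^d$ of $n$ points, there is $\Gamma\subset\mathbb Z^d$ with these properties:

(i) $|\Gamma|\le Cn^{1+\eta}$;

(ii) $\Gamma$ contains the roots of $X$, and every connected component of $\Gamma$ contains a root;

(iii) for every $g\in V$,
$$
\Big(\sum_{k\notin\Gamma}|\widehat{\phi g}(k)|^2\Big)^{1/2}\le Cn^{-A}\|g\|_{L^2(\Omega)} .
$$
The constant depends on $\phi$ only through a compact subset of $\Omega$ containing its support and bounds for finitely many derivatives.

The points of $X$ need not be separated, and the coefficients of $g$ are arbitrary. Real exponentials correspond to $X\subset i\mathbb R^d$, whose only root is $0$.

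**Corollary 1.** For the span of any $n$ real exponentials, the set $\Gamma$ in Theorem 1 is connected and contains the origin.

Spectral concentration of exponential sums without a frequency gap has been studied in signal recovery [5, 16]. The new feature here is the connectivity (ii) together with the nearly linear size (i). The proof is guided by the fact that every component of a matrix pseudospectrum contains an eigenvalue [18]. It uses singular weights to prescribe zeros, as in Bombieri [3], and rests on two classical results. We write $|y|_1=\sum_\nu|y_\nu|$.

**Theorem C** (Hörmander [10, Theorem 4.4.2]). Let $\Psi$ be plurisubharmonic on $\mathbb C^d$, and let $\omega$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\Psi}<\infty$. There is $u\in L^2_{\rm loc}$ with $\bar\partial u=\omega$ and
$$
\int_{\mathbb C^d}|u|^2e^{-\Psi}(1+|z|^2)^{-2}\le\int_{\mathbb C^d}|\omega|^2e^{-\Psi}.
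$$

**Theorem D** (Paley–Wiener–Schwartz [11, Theorem 7.3.1]). If $U$ is entire and $|U(z)|\le C(1+|z|)^Ce^{r|\operatorname{Im}z|_1}$, then $U(z)=\langle\nu,e_z\rangle$ for a distribution $\nu$ supported in $[-r,r]^d$.

The proof of Theorem 1 uses three lemmas. Fix $\delta>0$ with
$$
\operatorname{supp}\phi+[-(d+1)\delta,(d+1)\delta]^d\subset\Omega ,
$$
and fix an integer $K>d$, to be chosen in terms of $\eta$ and $A$. Throughout, implied constants may depend on $d$, $\Omega$ and fixed parameters such as $\phi,\eta,A,K,s$. They never depend on $n$, $R$, $X$ or $M$.

**Lemma 1.** There is $c_0>0$ such that for every $R\ge1$ there is an entire function $F_R$ with $|F_R(z)|\lesssim e^{\delta|\operatorname{Im}z|_1}$ on $\mathbb C^d$ and
$$
|F_R(z)|\lesssim e^{-c_0R}e^{\delta|\operatorname{Im}z|_1}\qquad(|z|\ge R),\tag{1}
$$
$$
|1-F_R(\xi)|\lesssim R^{-K}|\xi|^{2K}\qquad(\xi\in\mathbb R^d).\tag{2}
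$$

*Proof.* The function $\operatorname{sinc}z=\prod_\nu(\sin z_\nu)/z_\nu$ satisfies
$$
|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|_1}\prod_\nu\min(1,|z_\nu|^{-1})\le e^{|\operatorname{Im}z|_1}\min(1,\sqrt d/|z|).\tag{3}
$$
Put $c_0=\delta/(e\sqrt d\,K)$, $q=\lfloor c_0R\rfloor$, and
$$
S(z)=\big(\operatorname{sinc}(e\sqrt d\,z/R)\big)^q,\qquad F_R=1-(1-S)^K .
$$
By (3), $|S(z)|\le e^{\delta|\operatorname{Im}z|_1/K}$, with an extra factor $e^{-q}$ when $|z|\ge R$. Since $F_R$ is a fixed linear combination of $S,\dots,S^K$, the first two bounds follow. For real $\xi$ we have $|1-S(\xi)|\lesssim q|\xi|^2/R^2\lesssim|\xi|^2/R$, which gives (2). ∎

Let $D(z)$ be the distance from $e_z$ to $V$ in $L^2([-\delta,\delta]^d)$, with the measure normalized to have mass one. The function $D$ is continuous, and it is the supremum of $|\langle e_z,\psi\rangle|$ over unit vectors $\psi\perp V$. Hence $\log D$ is plurisubharmonic. Moreover,
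$$
D(z)\le e^{\delta|\operatorname{Im}z|_1},\qquad D(z)=O(|z-\zeta|)\ \text{ as }z\to\zeta\in X.\tag{4}
$$

Put $c_1=c_0/(2d)$ and $\Delta(k)=\operatorname{dist}(k,\operatorname{Re}X)$. Let $R$ be a positive integer, and let $k\in\mathbb Z^d$ satisfy $\Delta(k)\ge3R$. We call $k$ *$R$-enclosed* if, for some integer $t\in[R,2R)$,
$$
D(z)\ge e^{-c_1R}\quad\text{for all }z\in\mathbb C^d\text{ with }t\le|z-k|\le t+1 .
$$
Otherwise we call $k$ *$R$-exposed*. Enclosed frequencies carry almost no energy, and exposed frequencies are few.

**Lemma 2.** If $k$ is $R$-enclosed, then $|\widehat{\phi g}(k)|\lesssim R^{-K}\|g\|_{L^2(\Omega)}$ for all $g\in V$.

*Proof.* Replacing $g$ by $ge_{-k}$ and $X$ by $X-k$, we may assume $k=0$. Choose a smooth $\chi:\mathbb C^d\to[0,1]$ with $\chi=1$ for $|z|\le t$, $\chi=0$ for $|z|\ge t+1$, and $|\nabla\chi|\le2$. Apply Theorem C with
$$
\omega=F_R\,\bar\partial\chi,\qquad\Psi=2d\log D+2\delta|\operatorname{Im}z|_1 .
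$$
By (1) and the lower bound for $D$ on the shell, the solution satisfies
$$
\int|u|^2e^{-\Psi}(1+|z|^2)^{-2}\lesssim R^{2d}e^{-2c_0R+2dc_1R}=R^{2d}e^{-c_0R}.\tag{5}
$$

Every $\zeta\in X$ has $|\zeta|\ge3R$, so $\chi$ vanishes and $u$ is holomorphic near $\zeta$. By (4), $e^{-\Psi}$ is bounded below there by a positive multiple of $|z-\zeta|^{-2d}$, which is not integrable. Thus $u(\zeta)=0$.

It follows that $H=u+(1-\chi)F_R$ is entire and equals $F_R$ on $X$. Since $\Psi\le2(d+1)\delta|\operatorname{Im}z|_1$, estimates (1) and (5) give
$$
\int|H|^2e^{-2(d+1)\delta|\operatorname{Im}z|_1}(1+|z|^2)^{-d-1}\lesssim R^{2d}e^{-c_0R}.
$$
The mean value inequality on unit balls yields
$$
|H(z)|\lesssim R^de^{-c_0R/2}(1+|z|)^{d+1}e^{(d+1)\delta|\operatorname{Im}z|_1}.\tag{6}
$$

Put $U=1-F_R+H$, so that $U=1$ on $X$. Let $\nu$ be the distribution given by Theorem D. By the choice of $\delta$, the function $\psi=\phi*\nu$ belongs to $C_c^\infty(\Omega)$. With $\Phi(z)=\int\phi\,e_z$, we have $\int\psi\,e_z=U(z)\Phi(z)$. Therefore $\int\phi g=\int\psi g$ for all $g\in V$.

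By Plancherel's theorem, (2), (6) and the rapid decay of $\Phi$ on $\mathbb R^d$,
$$
\|\psi\|_2\lesssim\|U\Phi\|_{L^2(\mathbb R^d)}\lesssim R^{-K}.
$$
The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 3.** There are constants $L,C_1,C_2$ with the following property. If $R\ge C_1\log(2n)$, and $k_1,\dots,k_J$ are $R$-exposed points at mutual distances at least $LR$, then $J\le C_2n/R$.

*Proof.* Let $m=\lfloor c_2R\rfloor$, where $0<c_2\le\min(1/4,\delta/2)$ is chosen below. For large $C_1$ we have $m\ge c_2R/2$, and in particular $m\geq1$. We show that $Jm\le n$. Passing to a subset, it suffices to do so for $J\le n+1$.

Take $t_l=R+(l-1)\lfloor R/m\rfloor$ for $1\le l\le m$. Since $k_j$ is exposed, there are points $z_{jl}\in\mathbb C^d$ with
$$
t_l\le|z_{jl}-k_j|\le t_l+1\le2R,\qquad D(z_{jl})<e^{-c_1R}.
$$
As $R/m\ge4$, we have $|z_{jl}-z_{jl'}|\ge R|l-l'|/(2m)$. Using $(l-1)!\,(m-l)!\ge(m/(2e))^{m-1}$, we get
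$$
\prod_{l'\ne l}|z_{jl}-z_{jl'}|\ge\Big(\frac R{4e}\Big)^{m-1}.\tag{7}
$$

Define
$$
G_{jl}(z)=\Big(\operatorname{sinc}\frac{z-z_{jl}}R\Big)^{2m}\prod_{l'\ne l}\frac{(z-z_{jl'})\cdot\overline{(z_{jl}-z_{jl'})}}{|z_{jl}-z_{jl'}|^2}.
$$
Then $G_{jl}(z_{jl})=1$ and $G_{jl}(z_{jl'})=0$ for $l'\ne l$. With $y=|z-z_{jl}|/R$, inequality (7) bounds the product by $(4e(y+4))^m$. By (3) there is $b=b(d)$ such that
$$
|G_{jl}(z)|\le b^m\Big|\operatorname{sinc}\frac{z-z_{jl}}R\Big|^m\qquad(|\operatorname{Im}z|\le2R).\tag{8}
$$
At $z=z_{j'l'}$ with $j'\ne j$ we have $y\ge L-4$. For $L=L(d)$ large, (3) and (8) give $|G_{jl}(z_{j'l'})|\le2^{-m}$. They also give $\|G_{jl}\|_{L^2(\mathbb R^d)}\le b_1^mR^{d/2}$ with $b_1=b_1(d)>1$.

Since $2m/R\le\delta$, Theorem D and Plancherel's theorem show that $G_{jl}(z)=\int\psi_{jl}e_z$, where $\psi_{jl}$ is supported in $[-\delta,\delta]^d$ and $\|\psi_{jl}\|_2\le b_1^mR^{d/2}$. Choose $c_2$ so that $b_1^{c_2}\le e^{c_1/2}$.

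Let $g_{jl}$ be the orthogonal projection of $e_{z_{jl}}$ onto $V$ in $L^2([-\delta,\delta]^d)$. The $Jm\times Jm$ matrix with entries $\int\psi_{jl}\,g_{j'l'}$ has rank at most $n$. Its entries differ from those of the identity by at most
$$
2^{-m}+CR^{d/2}e^{-c_1R/2}.
$$
For large $C_1$ this is less than $1/((n+1)m)$, so the matrix is invertible. Hence $Jm\le n$. ∎

## 2. The Proof of Theorem 1

We may assume $\eta\le1$. In this section $R$ ranges over powers of two. Choose a power of two $R_0\asymp n^{\eta/d}$ with $R_0\ge C_1\log(2n)$. Let $S$ be the set of lattice points that are not $R$-enclosed for any $R\ge R_0$.

For $R\ge R_0$, let $Y_R$ be a maximal $LR$-separated subset of $\{k\in S:\Delta(k)\ge3R\}$. Its points are $R$-exposed, so Lemma 3 gives
$$
|Y_R|\le C_2n/R.\tag{9}
$$
In particular, $Y_R$ is empty for $R>C_2n$.

Let $k\in Y_R$. If $\Delta(k)\ge6R$, then $k$ is within $2LR$ of a point of $Y_{2R}$. Otherwise $k$ is within $6R+\sqrt d$ of a root. Join $k$ to this point or root by a lattice path with $O(R)$ points.

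Let $\Gamma$ be the union of all these paths and of the lattice cubes of half-side $(L+4)R_0$ centered at the roots and at the points of $Y_{R_0}$. Following the paths toward larger $R$ always ends at a root, which proves (ii). By (9),
$$
|\Gamma|\lesssim nR_0^d+\sum_{R_0\le R\le C_2n}R\,|Y_R|\lesssim n^{1+\eta}+n\log(2n),
$$
which proves (i).

Each $k\in S$ either has $\Delta(k)<3R_0$ or lies within $LR_0$ of $Y_{R_0}$. Hence $S\subset\Gamma$. Let $g\in V$ with $\|g\|_{L^2(\Omega)}=1$. Lemma 2 gives
$$
|\widehat{\phi g}(k)|\lesssim R_0^{-K}\qquad(k\notin\Gamma).\tag{10}
$$

Put $R_1=\max(R_0,C_2n)\asymp n$. If $\Delta(k)>6R_1$, choose $R\in(\Delta(k)/6,\Delta(k)/3]$. By Lemma 3 there are no $R$-exposed points, so $k$ is $R$-enclosed and
$$
|\widehat{\phi g}(k)|\lesssim\Delta(k)^{-K}.\tag{11}
$$
At most $O(n^{d+1})$ lattice points satisfy $\Delta(k)\le6R_1$. Using (10) for these and (11) for the others,
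$$
\sum_{k\notin\Gamma}|\widehat{\phi g}(k)|^2\lesssim n^{d+1}n^{-2K\eta/d}+n\cdot n^{d-2K}.
$$
Choosing $K$ with $2K\eta/d\ge2A+d+1$ proves (iii).

The function $\phi$ entered only through $\delta$ and $\|(1+|\xi|)^{2K}\Phi\|_2$, which gives the stated dependence of the constant. ∎

## 3. Approximation Classes of Shallow Networks with Exponential Activation Functions

For $f\in L^2(\Pi)$ and $1\le N\le\infty$, define the error of connected Fourier approximation by
$$
T_{n,N}(f)=\inf_\Gamma\Big(\sum_{k\notin\Gamma}|\hat f(k)|^2\Big)^{1/2},\qquad T_n(f)=T_{n,\infty}(f).
$$
The infimum is over connected sets $\Gamma\subset\mathbb Z^d\cap[-N,N]^d$ with $0\in\Gamma$ and $|\Gamma|\le n$. This is a Fourier analogue of tree approximation by wavelets [6].

The next theorem answers Question 2. The width corresponds to the cardinality of $\Gamma$, and $\log M$ to its radius.

**Theorem 2.** Let $\phi\in C_c^\infty(\Omega)$ and $\eta,A>0$. There is a constant $C$ such that the following hold for all $n,N,M$ and all $f$ with $\|f\|_{L^2(\Pi)}\le1$, where $n'=Cn^{1+\eta}$.

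(i) With $N'=C(n^\eta+\log M)$,
$$
T_{n',N'}(\phi f)\le\|\phi\|_\infty E_{n,M}(f)+Cn^{-A}.
$$

(ii) With $\log M'=Cn^\eta N$,
$$
E_{n',M'}(f)\le T_{n,N}(f)+Cn^{-A}.
$$
In (ii), networks with all $|w_j|\le1$ suffice.

To answer Question 1 explicitly, let $\mathcal Q$ be the family of dyadic cubes
$$
Q=2^j\big(a+[0,1)^d\big),\qquad j\ge0,\quad a\in\mathbb Z^d\setminus\{-1,0\}^d .
$$
These are the dyadic cubes of side $\ell(Q)\ge1$ whose closures avoid the origin. Put $\mu_f(Q)=\sum_{k\in Q}|\hat f(k)|^2$. We say that a sequence of errors *has exponent $\alpha$* if it is $O(n^{-\alpha+\varepsilon})$ for every $\varepsilon>0$.

**Theorem 3.** Let $f\in L^2(\Pi)$ have compact support in $\Omega$, and let $\alpha,h>0$. The following are equivalent.

(a) $E_n(f)$ has exponent $\alpha$.

(b) $T_n(f)$ has exponent $\alpha$.

(c) For every $p$ with $(\alpha+\frac12)^{-1}<p<2$,
$$
S_p(f):=\sum_{Q\in\mathcal Q}\ell(Q)^{1-p/2}\mu_f(Q)^{p/2}<\infty .
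$$

(d) The best $L^2(\Omega)$ error by Gaussian networks $\sum_{j\le n}a_je^{-|x-y_j|^2/h^2}$, with arbitrary centers $y_j\in\mathbb R^d$, has exponent $\alpha$.

(e) The best $L^2(\Omega)$ error by softmax networks
$$
\frac{\sum_{j\le n}a_je^{w_j\cdot x+b_j}}{\sum_{j\le n}e^{w_j\cdot x+b_j}},\qquad w_j\in\mathbb R^d,\ |w_j|\le1,\ b_j\in\mathbb R,
$$
has exponent $\alpha$.

(f) The best $L^2(\Omega)$ error by sums $\sum_{j\le n}a_je^{i\theta_j\cdot x}$, with $\theta_j\in\mathbb R^d$ and $|\theta_j|\le1$, has exponent $\alpha$.

For explicit lower bounds we fix one window. Take $x_0\in\Omega$ and $\phi_*=\phi_0(\cdot-x_0)\in C_c^\infty(\Omega)$, where $\phi_0$ is the autocorrelation of a nonnegative bump function with small support. Then $\hat\phi_0\ge0$ and $\hat\phi_0(0)>0$. Consequently,
$$
f=\sum_kc_ke^{ik\cdot(x-x_0)},\quad c_k\ge0\qquad\Longrightarrow\qquad|\widehat{\phi_*f}(k)|\gtrsim c_k .\tag{12}
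$$

**Example 1.** Let $H,R$ be positive integers, $J=H^d$, and
$$
f=J^{-1/2}\sum_{k\in R\{1,\dots,H\}^d}e^{ik\cdot(x-x_0)} .
$$
The frequencies lie in a connected set of $O(JR)$ points containing $0$. They are $R$-separated, so every connected set containing $0$ and half of them has $\gtrsim JR$ points. By Theorem 2 and (12), the least width giving a sufficiently small fixed error is $(JR)^{1+o(1)}$ as $JR\to\infty$.

The two obstructions in Section 1 give only $\max(J,HR)$. For $d=2$ and $H=R$ they give $R^2$, while the true width is $R^{3+o(1)}$.

## 4. The Proof of Theorem 2

For part (i) we need the effect of the coefficient bound.

**Lemma 4.** For $g\in\Sigma_{n,M}$ and $k\ne0$,
$$
|\widehat{\phi g}(k)|\lesssim|k|^{-K}\|g\|_{L^2(\Omega)}+Me^{-c_0|k|}.
$$

*Proof.* Take $R=|k|$. By Theorem D there is $\psi\in C_c^\infty(\Omega)$ with $\int\psi e_z=F_R(z)\Phi(z)$. By (2), $\|\phi-\psi\|_2\lesssim R^{-K}$. For real $w$, estimate (1) gives
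$$
\Big|\int\psi\,e^{w\cdot x}e_{-k}\Big|=|(F_R\Phi)(-k-iw)|\lesssim e^{-c_0R}e^{\delta|w|_1}\sup_{\operatorname{supp}\phi}e^{w\cdot x}\le e^{-c_0R}\sup_\Omega e^{w\cdot x}.
$$
Summing over the neurons proves the lemma. ∎

*Proof of Theorem 2(i).* Since $0\in\Sigma_{n,M}$, it suffices to consider networks $g$ with $\|g\|_{L^2(\Omega)}\le2$. Let $\Gamma$ be the connected set of Corollary 1. For large $K$ and $C$, Lemma 4 shows that the coefficients of $\phi g$ outside $[-N',N']^d$ have $\ell^2$ norm $O(n^{-A})$.

Project $\Gamma$ coordinatewise onto the lattice points of this cube. The image is connected, has at most $|\Gamma|$ points, and contains $\Gamma\cap[-N',N']^d$. Hence $T_{n',N'}(\phi g)\lesssim n^{-A}$. Parseval's identity and $\|\phi f-\phi g\|_2\le\|\phi\|_\infty\|f-g\|_{L^2(\Omega)}$ finish the proof. ∎

For part (ii) we pass a holomorphic curve through the required frequencies and through an arc of real exponents. The construction adapts the idea behind Dyn'kin's interpolation on porous sets [8]. We give all the details needed here.

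**Lemma 5.** Let $0<\eta<1$ and $\ell\ge1$, and let $k_0=0,k_1,\dots,k_\ell\in\mathbb R^d$ satisfy $|k_{j+1}-k_j|\le1$. There are a number $P\asymp\ell^{1+\eta}$ with $P\ge30$, integers $t_j\in[0,P/10]$ with $t_0=0$, and a map $\rho$ into $\mathbb C^d$, holomorphic in the upper half-plane and continuous on its closure, such that
$$
\rho(t_j+i)=k_j,\qquad\rho(iP)=0,\qquad\rho(iy)\in i\mathbb R^d\quad(y>0),
$$
and
$$
|\rho(z)-k_j|\lesssim P^\eta(1+|z-t_j|)\qquad(|z|\le3P,\ 0\le j\le\ell).\tag{13}
$$

*Proof.* Choose an integer $q\ge2$ with $\theta:=\log q/\log(q+1)\ge1/(1+\eta)$. For each integer $j\ge0$, let $t_j$ be obtained by reading the base-$q$ digits of $j$ in base $q+1$. The sequence is strictly increasing, and $t_j\le(q+1)j^{1+\eta}$. Put
$$
P=10(q+1)\ell^{1+\eta},\qquad\Theta=\{\pm t_j:j\ge0\}.
$$

For integers $a,r\ge0$, the block $[a(q+1)^r,(a+1)(q+1)^r)$ contains either $0$ or $q^r$ points of $\Theta$. Thus an interval of radius $u\ge1$ contains $O(u^\theta)$ points of $\Theta$, and it contains $\gtrsim u^\theta$ points if its center lies in $\Theta$.

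Fix $\theta<\beta<1$. For $\operatorname{Im}z\ge0$ set, with principal branches,
$$
W(z)=\Big(\sum_{t\in\Theta}\big(1-i(z-t)\big)^{-\beta}\Big)^{-1/(\beta-\theta)}.
$$
Each term has argument in $(-\beta\pi/2,\beta\pi/2)$. The sum therefore has positive real part, and its modulus is comparable to
$$
\sum_{t\in\Theta}(1+|z-t|)^{-\beta}\asymp\big(1+\operatorname{dist}(z,\Theta)\big)^{\theta-\beta}.
$$
Hence $W$ is holomorphic and
$$
|W(z)|\asymp1+\operatorname{dist}(z,\Theta)\ge1+\operatorname{Im}z.\tag{14}
$$

Let $\gamma:\mathbb R\to\mathbb R^d$ be the odd piecewise linear function with $\gamma(t_j)=k_j$ for $j\le\ell$, constant beyond $t_\ell$. It is $1$-Lipschitz. Define
$$
v(z)=\frac1{2\pi}\int_0^\infty\!\!\int_{-P}^P\frac{\gamma'(x)}{W(x+iy)\,(z-x-iy)}\,dx\,dy .
$$
From (14) and $|z-x-iy|\ge|\operatorname{Re}z-x|^{1-\eta}|\operatorname{Im}z-y|^\eta$, we obtain $|v|\lesssim P^\eta$. This Cauchy transform is continuous, and $\bar\partial v=\gamma'(\operatorname{Re}z)/(2W)$ in the upper half-plane. Consequently,
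$$
\rho_1(z)=\gamma(\operatorname{Re}z)-W(z)\big(v(z)-v(iP)\big)
$$
is holomorphic there, vanishes at $iP$, and satisfies
$$
|\rho_1(z)-\gamma(t)|\lesssim P^\eta(1+|z-t|)\qquad(t\in\Theta).\tag{15}
$$

Let $\kappa(z)=\big((e^{2\pi iz}-1)/(2\pi iz)\big)^2$. This entire function equals $1$ at $0$, vanishes at the other integers, and is $O((1+|z|)^{-2})$ for $\operatorname{Im}z\ge-1$. Set
$$
\rho_2(z)=\rho_1(z)+\sum_{t\in\Theta,\ |t|\le t_\ell}\big(\gamma(t)-\rho_1(t+i)\big)\,\kappa(z-t-i)\,\frac{z-iP}{t+i-iP}.
$$
The added sum is $O(P^\eta)$ for $|z|\le3P$, so $\rho_2$ satisfies (15) there. Also $\rho_2(iP)=0$, and $\rho_2(t+i)=\gamma(t)$ for each $t$ in the sum.

Since $\gamma$ is odd and $\Theta$ is symmetric, the map
$$
\rho(z)=\tfrac12\big(\rho_2(z)-\overline{\rho_2(-\bar z)}\big)\tag{16}
$$
has all the required properties. ∎

**Lemma 6.** Let $k_0,\dots,k_\ell$ be as in Lemma 5, and let $\eta>0$ and $0<\varepsilon\le1/2$. There are $m\lesssim\ell^{1+\eta}\log(1/\varepsilon)$ vectors $w_l\in\mathbb R^d$ with $|w_l|\le1$, and coefficients $a_{jl}$, such that for every $j$,
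$$
\sup_{x\in\Pi}\Big|e^{ik_j\cdot x}-\sum_{l=1}^ma_{jl}e^{w_l\cdot x}\Big|\le\varepsilon,\qquad\sum_l|a_{jl}|\le e^{Cm\log m}.
$$

*Proof.* We may assume $\eta\le1$. Apply Lemma 5 with $\tau=\eta/5$ in place of $\eta$. Choose $\Lambda\asymp P^\tau$, $\Lambda\ge1$, so that
$$
|(\rho(z)-k_j)\cdot x|\le\Lambda(1+|z-t_j|)\qquad(x\in\Pi,\ |z|\le3P).\tag{17}
$$
By (13) with $j=0$ and the Schwarz lemma, we may also require $|\rho(z)|\le\Lambda|z-iP|$ for $|z-iP|\le P$. For $1\le l\le m$ put
$$
z_l=iP+\frac{il}{m\Lambda},\qquad w_l=i\rho(z_l).
$$
The vectors $w_l$ are real, have norm at most $1$, and do not depend on $j$.

Fix $j$ and $x\in\Pi$, and write $z=t_j+iP(1-\zeta)$ with $|\zeta|\le1$. The point $t_j+i$ corresponds to $\zeta_0=1-1/P$. The points $z_l$ correspond to points $\zeta_l$ with $|\zeta_l|\le1/5$, at mutual distances at least $1/(m\Lambda P)$.

On the unit disc, $\operatorname{Re}(1-\zeta)^{1-\tau}\gtrsim|1-\zeta|$. By (17), for a suitable constant $C_3$ the functions
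$$
h(\zeta)=C_3\Lambda P(1-\zeta)^{1-\tau},\qquad G(\zeta)=\exp\big(i\rho(z)\cdot x-h(\zeta)\big)
$$
satisfy $\operatorname{Re}h\ge0$ and $|G|\le e^\Lambda$. Note that $h(\zeta_0)=C_3\Lambda P^\tau$.

Let $B$ be the Blaschke product with zeros $\zeta_1,\dots,\zeta_m$. For each factor,
$$
1-\Big|\frac{\zeta_0-\zeta_l}{1-\bar\zeta_l\zeta_0}\Big|^2=\frac{(1-|\zeta_l|^2)(1-\zeta_0^2)}{|1-\bar\zeta_l\zeta_0|^2}\ge\frac2{3P},
$$
so $|B(\zeta_0)|\le e^{-m/(3P)}$. The residue theorem gives
$$
G(\zeta_0)-\sum_{l=1}^m\frac{B(\zeta_0)\,G(\zeta_l)}{B'(\zeta_l)(\zeta_0-\zeta_l)}=\frac{B(\zeta_0)}{2\pi i}\oint_{|\zeta|=1}\frac{G(\zeta)\,d\zeta}{B(\zeta)(\zeta-\zeta_0)}.
$$
Multiply by $e^{h(\zeta_0)}$. This approximates $e^{ik_j\cdot x}$ with the coefficients
$$
a_{jl}=\frac{B(\zeta_0)\,e^{h(\zeta_0)-h(\zeta_l)}}{B'(\zeta_l)(\zeta_0-\zeta_l)},
$$
which do not depend on $x$, and with error at most $P\exp\big(\Lambda+h(\zeta_0)-m/(3P)\big)$.

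For large $C_4$, the choice
$$
m=\lceil C_4P^{1+2\tau}\log(1/\varepsilon)\rceil\lesssim\ell^{1+\eta}\log(1/\varepsilon)
$$
makes the error at most $\varepsilon$ and ensures $\Lambda,P,h(\zeta_0)\le m$. Finally, $|B'(\zeta_l)|\ge(2m\Lambda P)^{-m}$, which gives the coefficient bound. ∎

*Proof of Theorem 2(ii).* A connected set of at most $n$ points containing $0$ lies in $[-n,n]^d$. We may therefore assume that $N\le n$ is an integer. Let $\Gamma$ attain $T_{n,N}(f)$.

A walk around a spanning tree visits all of $\Gamma$ in fewer than $2n$ steps. Cut it into at most $3n/N$ pieces of at most $N$ steps, and precede each piece by a lattice path from $0$ with at most $dN$ steps.

Apply Lemma 6 to each resulting walk, with $\ell=(d+1)N$, $\varepsilon=(2n)^{-A-1}$, and $\eta/2$ in place of $\eta$. Each walk uses $m\lesssim N^{1+\eta/2}\log(2n)$ exponentials. The total is $O(n^{1+\eta})$, and $m\log m\lesssim n^\eta N$.

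In the sum $(2\pi)^{-d/2}\sum_{k\in\Gamma}\hat f(k)e_k$, replace each $e_k$ by its approximant. This changes the sum by at most $n\varepsilon$ uniformly on $\Pi$, and produces an element of $\Sigma_{n',M'}$. ∎

**Remark 1.** If we take $\gamma$ even and use a plus sign in (16), then $\rho(iy)\in\mathbb R^d$. The same proof then gives Theorem 2(ii) for sums of functions $e^{i\theta\cdot x}$ with real $|\theta|\le1$.

## 5. The Proof of Theorem 3

Choose $\phi\in C_c^\infty(\Omega)$ with $\phi f=f$. Theorem 2 with $N=M=\infty$ shows that (a) and (b) are equivalent. We prove the rest in three claims.

**Claim 1.** (c) implies (b).

Fix $p$ as in (c) and $\lambda>0$. Call $Q\in\mathcal Q$ *heavy* if $\mu_f(Q)>\lambda^2\ell(Q)$, and *light* otherwise. Then
$$
\sum_{\rm heavy}\ell(Q)\le\lambda^{-p}S_p(f),\qquad\sum_{\rm light}\mu_f(Q)\le\lambda^{2-p}S_p(f).
$$

Consider the heavy cubes all of whose dyadic ancestors in $\mathcal Q$ are heavy. Join the lower corner of each such cube $Q$ to the lower corner of its parent if the parent is in $\mathcal Q$, and to the origin otherwise. This takes a lattice path with $O(\ell(Q))$ points.

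Together with $\{-1,0\}^d$, these paths form a connected set $\Gamma$ with
$$
|\Gamma|\le2^d+C\lambda^{-p}S_p(f).
$$
Every lattice point outside $\Gamma$ lies in a light cube. Taking $\lambda\asymp n^{-1/p}$ gives $T_n(f)=O(n^{1/2-1/p})$, and (b) follows.

**Claim 2.** (b) implies (c).

A connected set of at most $n$ points containing $0$ meets at most $C_5n/R$ cubes of $\mathcal Q$ with side $R$. Indeed, if it meets one, then $n\ge R$. A walk through the set then splits into at most $3n/R$ pieces of at most $R$ steps, and each piece meets at most $3^d$ cubes.

Let $\mu_1\ge\mu_2\ge\cdots$ be the values of $\mu_f$ on the cubes of $\mathcal Q$ with side $R$. For $n=\lfloor jR/(2C_5)\rfloor$, an admissible set misses at least $j/2$ of the first $j$ cubes. With the convention $T_0(f)=\|f\|_2$, we obtain, for every $0<\alpha'<\alpha$,
$$
\tfrac j2\,\mu_j\le T_n(f)^2=O\big((jR)^{-2\alpha'}\big).
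$$
Hence $S_p(f)$ is bounded by a constant multiple of
$$
\sum_{R=1,2,4,\dots}\ \sum_{j\ge1}R\,(jR)^{-p(\alpha'+1/2)} .
$$
This converges when $p(\alpha'+\frac12)>1$, which proves (c).

**Claim 3.** Each of (d), (e) and (f) is equivalent to (a) and (b).

Gaussian networks are exactly the functions $e^{-|x|^2/h^2}g$ with $g\in\Sigma_{n,\infty}$. So (d) is statement (a) for $f_1=e^{|x|^2/h^2}f$. Each of $f$ and $f_1$ is the product of the other with a function in $C_c^\infty(\Omega)$. By Theorem 2(i), statement (a) for either one implies (b), and hence (a), for the other.

A softmax network can be written as $g/Z$, where $g\in\Sigma_{n,\infty}$, $Z=\sum e^{w_j\cdot x+b_j}$ and $\sum e^{b_j}=1$. Since $|w_j|\le1$, each derivative of $\phi/Z$ is bounded independently of the network. Theorem 1 with the window $\phi/Z$ shows that (e) implies (b). Conversely, a real exponential network with $|w_j|\le1$ is a uniform limit of softmax networks with one more term. To see this, add $w_0=0$, $b_0=0$, $a_0=0$, and let the other $b_j\to-\infty$ with $a_je^{b_j}$ fixed. Thus Theorem 2(ii) shows that (b) implies (e).

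In (f), all roots lie in $\{-1,0,1\}^d$. Adding this cube makes the set in Theorem 1 connected, so (f) implies (b). The converse follows from Remark 1. ∎

## 6. Width and Coefficient Bounds in Barron Spaces

We now give the counterpart of Theorem A for real exponents, for every coefficient bound.

**Theorem 4.** Let $d\ge2$ and $s>0$. Put
$$
N_0=\min(n,\log M),\qquad r(n,M)=n^{-\frac12-\frac sd}+N_0^{-s}.
$$
For every $\varepsilon>0$, uniformly in $n\ge1$ and $2\le M\le\infty$,
$$
n^{-\varepsilon}\,r(n,M)\lesssim\sup_{\|f\|_{\mathscr B^s(\Omega)}\le1}E_{n,M}(f)\lesssim n^{\varepsilon}\,r(n,M).
$$

*Proof.* We begin with the upper bound. Multiply an extension of $f$ by a cutoff in $C_c^\infty(\Pi)$ that equals $1$ on $\Omega$, and call the result $f$ again. The Fourier transform of the cutoff decays rapidly, so, as in [17],
$$
\sum_k(1+|k|)^s|\hat f(k)|\lesssim1 .
$$

Any $J\lesssim H^d$ lattice points of $[-H,H]^d$ lie in a connected subset of this cube that contains $0$ and has $O(HJ^{1-1/d})$ points (compare [9]). Indeed, take the axis-parallel lines of a grid of mesh $\lceil HJ^{-1/d}\rceil$ and join each point to the grid.

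Let $1\le N\le m$. Keep all frequencies with $|k|_\infty\le\min(N,m^{1/d})$. For each $H=2^jm^{1/d}\le N$ with $j\ge1$, keep the $J=\lceil(m/H)^{d/(d-1)}\rceil$ largest coefficients in the shell $H/2<|k|_\infty\le H$, or all of them if there are fewer. The kept frequencies lie in an admissible set of $O(m\log(2m))$ points.

Removing the $J$ largest terms from a sequence of $\ell^1$ norm $a$ leaves $\ell^2$ norm at most $aJ^{-1/2}$. For $m^{1/d}\le H\le m$,
$$
H^{-s}J^{-1/2}\le H^{-s}(H/m)^{\frac d{2d-2}}\le\max\big(m^{-\frac12-\frac sd},\,m^{-s}\big),
$$
because the middle term is monotone in $H$. The frequencies not yet treated have $|k|_\infty>N/2$. Summing against the weighted $\ell^1$ masses of the shells gives
$$
T_{Cm\log(2m),\,N}(f)\lesssim m^{-\frac12-\frac sd}+N^{-s}.\tag{18}
$$

For small $\eta$, take $m=n^{1-2\eta}$ and $N=n^{-2\eta}N_0$. If $N<1$, the zero network has error $O(n^{2\eta s}N_0^{-s})$. Otherwise apply Theorem 2(ii) to (18), with $A$ large. For large $n$ the resulting network lies in $\Sigma_{n,M}$, and its error is at most $Cn^{O(\eta)}r(n,M)$. Bounded $n$ is covered by the constant.

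For the lower bound, use Theorem 2(i) with $\phi=\phi_*$. The trigonometric polynomials in (12) have Barron norm $O\big(\sum(1+|k|)^sc_k\big)$.

First take $c_k=H^{-s-d}$ on $\{1,\dots,H\}^d$, where $H=\lceil(2n')^{1/d}\rceil$. A set of $n'$ points misses half of these frequencies, so
$$
T_{n',N'}(\phi_*f)\gtrsim(n')^{-\frac12-\frac sd}.
$$

Next take a single frequency with $|k|_\infty=\lfloor\min(n',N')\rfloor+1\lesssim n^\eta N_0$, and $c_k=|k|^{-s}$. No admissible set contains it, so
$$
T_{n',N'}(\phi_*f)\gtrsim(n^\eta N_0)^{-s}.
$$

With $A$ large and $\eta$ small, these two estimates prove the lower bound for large $n$. Monotonicity of $E_{n,M}$ in $n$ covers the remaining values. ∎

**Remark 2.** Real exponential networks attain the exponent $\frac12+\frac sd$ of Theorem A exactly when
$$
s\ge\frac d{2d-2}\qquad\text{and}\qquad\log M\ge n^{\frac1{2s}+\frac1d-o(1)} .
$$
Thus both obstructions raised in [13] for ReLU$^k$ networks, insufficient smoothness and bounded coefficients, occur for the exponential activation with explicit thresholds.

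**Remark 3.** With unrestricted weights, the upper bounds pass to every activation whose neurons have real exponentials as locally uniform limits. Examples are $e^{-\alpha|t|}$, considered in [13], and the logistic function $\sigma$, for which $e^b\sigma(t-b)\to e^t$. Theorem 1 does not pass to the logistic function, since one steep neuron approximates a jump.

## 7. Conclusion

Inside the domain, approximation by $n$ real exponentials is equivalent to Fourier approximation on a connected set of about $n$ frequencies containing the origin. The logarithm of the coefficient bound determines the radius of that set. This identifies the approximation exponent of each function compactly supported in $\Omega$ for exponential networks, for Gaussian networks of fixed bandwidth, and for softmax and trigonometric networks with bounded inner weights.

The equivalence loses a factor $n^\eta$ in the width and in the logarithm of the coefficient bound, and it does not describe behavior at $\partial\Omega$. It remains open whether the loss can be reduced to a power of $\log n$, and what the corresponding characterization up to the boundary is.
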